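# Implicit Symmetries of Quantum Neural Networks Are PSPACE-Complete to Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry confines a quantum neural network (QNN) to an invariant subspace, whose dimension enters the known guarantees for training. Symmetric pruning (SP) was proposed to exploit such symmetries automatically, even when they are implicit in the problem Hamiltonian. We determine the worst-case complexity of detecting them. Deciding whether two Hamiltonians have an exact common symmetry is PSPACE-complete, and so is deciding whether they are universal. This holds for two-body interactions of bounded range on a chain of $n$ qubits. It holds even under the promise that the ansatz is either universal or confines a given product of Bell pairs to dimension at most $2^{n^\delta}$, for any fixed $\delta\in(0,1)$. Hardness already appears when each parameter is shared by at most four commuting Pauli rotations. With at most three, detecting a symmetry lies in the polynomial hierarchy. Finally, we construct two-body Hamiltonians for which one layer reaches nearly the ground energy before SP ties the parameters. After tying, it is PSPACE-hard to decide whether any depth does so. For an explicit family, the required depth is finite but $2^{\Omega(n)}$.

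## 1 Introduction

Quantum neural networks (QNNs) prepare ground states by training a parameterized circuit. When the gates share a symmetry, the state stays in an invariant subspace. Its dimension, the *effective dimension* $d_{\rm eff}$, replaces $2^n$ in the convergence analyses of You et al. (2022) and Wang et al. (2023). The dimension of the dynamical Lie algebra plays a similar role (Larocca et al., 2023). Using these results requires knowing the symmetries of the ansatz.

Wang et al. (2023) asked how to proceed when the symmetries are implicit, and proposed symmetric pruning (SP). This scheme keeps the rotations generated by the Pauli terms of the Hamiltonian and ties their parameters according to the automorphisms of its interaction graph. It is meant to be extended by further methods of symmetry identification. Two questions arise. Can any efficient method find all implicit symmetries? Can one check that the pruned ansatz still reaches low energy?

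Generators that are single Pauli strings are well understood (Wiersema et al., 2024; Aguilar et al., 2024). Tied generators are not. Kazi et al. (2024) and Gargiulo et al. (2026) found symmetries that graph automorphisms and parity do not explain. The general tests operate on matrices of exponential size (Zeier & Schulte-Herbrüggen, 2011). These results leave room for an efficient criterion for physically natural generators, such as two-body interactions on a chain.

We show that there is no such criterion unless polynomial space is tractable. Under the same assumption, both questions have negative answers.

**Contributions.**

1. We prove that detecting a symmetry and deciding universality are **PSPACE-complete** for two two-body Hamiltonians of bounded range on a qubit chain (Theorem 1). For inputs that are products of Bell pairs, it is equally hard to distinguish $d_{\rm eff}=2^n$ from $d_{\rm eff}\le 2^{n^\delta}$.

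2. We locate the **threshold in parameter tying**. Generators that are signed sums of four commuting Pauli strings give PSPACE-completeness. With three strings, detecting a symmetry is in $\Sigma_2^p$ (Proposition 1). Table 1 gives a comparison.

3. We show that **SP itself creates hard instances**. For two-body Hamiltonians of bounded range and Bell-pair inputs, it is PSPACE-hard to decide whether the pruned ansatz can reach low energy (Theorem 2). Without any complexity assumption, tying can raise the required depth from one layer to $2^{\Omega(n)}$ layers (Theorem 3).

| Generators | Result on symmetries | Source |
|---|---|---|
| Single Pauli strings | Found by linear algebra over $\mathbb F_2$ | Standard |
| Tied Ising terms | Examples beyond automorphisms and parity | Kazi et al.; Gargiulo et al. |
| Arbitrary | Found in time exponential in $n$ | Zeier & Schulte-Herbrüggen |
| Signed sums of at most 3 commuting strings | Detection is in $\Sigma_2^p$ | **Proposition 1** |
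| Signed sums of at most 4 commuting strings, two-body, bounded range | Detection is PSPACE-complete | **Theorem 1** |
| Two two-body Hamiltonians of bounded range | Detection is PSPACE-complete | **Theorem 1** |

**Table 1: Detecting a symmetry of an $n$-qubit ansatz.**

## 2 Detecting a symmetry is PSPACE-complete

Sec. 2.1 fixes the model and Sec. 2.2 states the results for general ansätze.

### 2.1 Problem setup

**Hamiltonians and inputs.** The qubits $1,\dots,n$ lie on a chain. A *two-body* Hamiltonian is a combination of Pauli strings of weight one or two, given as a list with rational coefficients. It has *range* $R$ if each string acts on qubits at distance at most $R$. A *Bell input* is a product of Bell states on the pairs $(1,2),(3,4),\dots$.

**Ansätze.** A *design* is a set $\mathcal A=\{G_1,\dots,G_K\}$ of traceless Hermitian operators. Its ansatz of depth $L$ is

$$U(\boldsymbol\theta)=\prod_{\ell=1}^L\prod_{k=1}^K e^{-i\theta_{\ell k}G_k},\qquad \boldsymbol\theta\in\mathbb R^{LK}. \tag{1}$$

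The design is *$t$-tied* if each $G_k$ is a sum of at most $t$ pairwise commuting Pauli strings with coefficients $\pm1$. Its *dynamical Lie algebra* $\mathfrak g$ is generated by $iG_1,\dots,iG_K$. The design is *universal* if $\mathfrak g=\mathfrak{su}(2^n)$.

**Definition 1 (Symmetry and effective dimension).** A *symmetry* of $\mathcal A$ is a Hermitian operator that commutes with every $G_k$ and is not a multiple of the identity. For an input $|\psi_0\rangle$, the *effective dimension* $d_{\rm eff}$ is the dimension of the smallest subspace that contains $|\psi_0\rangle$ and is invariant under every $G_k$.

A universal design has no symmetry. If $d_{\rm eff}<2^n$, the projector onto the invariant subspace is a symmetry. Wang et al. (2023) also assume that this subspace contains the ground state. We make no such assumption, and study access to low energies in Sec. 3.

### 2.2 Main results

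The proof of the following theorem is given in Appendix B.

**Theorem 1.** *There is a constant $R$ such that, for every fixed $\delta\in(0,1)$, the following promise problem is PSPACE-complete. The input is a Bell input and a design $\{G_1,G_2\}$ of two-body Hamiltonians of range $R$, with integer coefficients of magnitude $n^{O(1)}$. The task is to distinguish:*

- *(U) the design is universal;*
- *(S) $d_{\rm eff}\le 2^{n^\delta}$.*

*The same holds for 4-tied designs of $O(n)$ two-body generators of range $R$. For both classes, deciding universality and deciding whether a symmetry exists are PSPACE-complete.*

Hence no polynomial-time quantum algorithm detects all implicit symmetries unless BQP = PSPACE. Unless NP = PSPACE, neither the presence nor the absence of a symmetry always has a short, classically checkable certificate. In particular, no list of efficiently verifiable types of symmetry is exhaustive.

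**Idea of the proof.** A pair of qubits has four Bell states. Each operator $\frac12(P\otimes I\pm I\otimes P)$, with $P$ a Pauli matrix, exchanges two of them and annihilates the other two. Products of two such operators are two-body, and they act as constrained moves on four-state sites. We use them to simulate a computation whose acceptance unlocks control of every site.

Simulating the computation from its intended start is not enough. A single malformed configuration that cannot move would span an invariant subspace, and a symmetry would exist whatever the computation does. We therefore add moves that are disabled on well-formed configurations and turn any defect into an unlocking event. In the accepting case all $2^n$ configurations become connected, and a commutator argument gives universality.

The next two propositions, proved in Appendix C, concern the number of tied gates and very small invariant subspaces.

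**Proposition 1.** *For 3-tied designs, with Pauli strings of any weight, deciding whether a symmetry exists is in $\Sigma_2^p$. It is therefore not PSPACE-hard unless PSPACE $=\Sigma_2^p$.*

**Proposition 2.** *Fix $\delta\in(0,1)$. For two two-body Hamiltonians of unrestricted range, it is NP-hard to distinguish universal designs from designs for which some Bell input has $d_{\rm eff}\le n^\delta$.*

## 3 Symmetric pruning creates hard instances

Let $H=\sum_j\alpha_jH_j$, with distinct Pauli strings $H_j$ and nonzero coefficients. Let $E_0$ and $E_{\max}$ be its extreme eigenvalues, and let $\mathrm{Aut}(H)$ be the group of qubit permutations that preserve it. After discarding idle qubits, SP forms the *untied* design $\{H_j\}$. It then returns the *pruned* design

$$\mathcal A_{\rm SP}(H)=\Big\{\sum_{H_j\in O}H_j:\ O\text{ is an orbit of }\mathrm{Aut}(H)\text{ on the terms of }H\Big\}.$$

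Sauvage et al. (2022) use the same orbit construction. The following two theorems are proved in Appendix D.

**Theorem 2.** *There is a constant $R$ with the following property. Fix $\delta,\epsilon\in(0,1)$ and a language in PSPACE. From an instance one can compute in polynomial time a two-body Hamiltonian $H$ of range $R$ with $E_{\max}-E_0\ge1$, generators of $\mathrm{Aut}(H)$, and a Bell input fixed by $\mathrm{Aut}(H)$ up to sign, such that:*

1. *One layer of the untied ansatz attains energy at most $E_0+\epsilon$.*
2. *For a yes-instance, the pruned ansatz has $d_{\rm eff}\ge2^{n/3}$ and attains energy at most $E_0+\epsilon$ at some depth.*
3. *For a no-instance, it has $d_{\rm eff}\le2^{n^\delta}$, and its energy is at least $E_{\max}-\epsilon$ for all depths and parameters.*

The automorphism group is supplied, so the difficulty does not come from graph isomorphism. It comes from further symmetries that appear when the parameters are tied.

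**Theorem 3.** *There are constants $R,c>0$ such that, for every $\epsilon\in(0,1)$, there is an explicit infinite family of two-body Hamiltonians of range $R$, with $E_{\max}-E_0\ge1$ and Bell inputs, having the following properties. One layer of the untied ansatz attains energy at most $E_0+\epsilon$, and so does the pruned ansatz at some depth. With $LK<2^{cn}$ parameters, the pruned ansatz has energy at least $E_{\max}-\epsilon$ everywhere.*

**Remark.** (i) These results concern attainable energies, so the lower bounds apply to every optimizer. We make no claim about training the untied ansatz. (ii) They are worst-case results, and are consistent with the gains from SP that Wang et al. (2023) report for Ising and MaxCut instances.

## 4 Related work

The closest work concerns the algebras generated by ansätze and the complexity of constrained dynamics.

**Symmetries and Lie algebras of ansätze.** Wiersema et al. (2024) classified the algebras generated by translation-invariant sets of nearest-neighbour Pauli strings. Aguilar et al. (2024) treated arbitrary sets of Pauli strings. Kazi et al. (2024) classified the untied MaxCut ansatz and identified hidden symmetries as an obstacle to classifying the tied ones. Gargiulo et al. (2026) found related obstructions under global control. Holt & Subramanian (2026) learn symmetries that form a hidden subgroup of a given group, whereas our problem supplies no group of candidates. To our knowledge, no completeness result was known for the universality of a list of local Hamiltonians, or for the existence of a common symmetry.

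**Constrained dynamics and complexity.** Moudgalya & Motrunich (2022) described fragmented Hilbert spaces by commutant algebras, and Balasubramanian et al. (2024) related fragmentation to word problems. Fefferman & Lin (2018) proved PSPACE-completeness of exponentially precise energy estimation. Borras (2026) studies the complexity of finding decoherence-free subspaces.

Our proofs borrow three ideas. Lemma 1 is a variant of the reconfiguration reductions of Gopalan et al. (2009) and Wrochna (2018). Nagaj (2012) used transitions between Bell states to obtain exact two-body encodings of computation. Separating transitions by frequency and then using connectivity is standard in quantum control (Turinici & Rabitz, 2001; Altafini, 2002). The new ingredient is a two-body encoding that accounts for every state of the Hilbert space and whose core is compatible with tying by automorphisms.

## 5 Conclusions

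Detecting an exact symmetry is PSPACE-complete already for two two-body Hamiltonians of bounded range on a chain. The tying step of SP produces instances of the same difficulty, and it can increase the required depth exponentially. Efficient guarantees for automatic symmetry identification must therefore use structure beyond locality.

Our Hamiltonians are not translation invariant, and their range is a large constant. We do not settle the complexity for nearest-neighbour chains, for the standard MaxCut ansatz, or for approximate symmetries.

## A Details of the construction

**Sites.** A *site* $u$ consists of two qubits, written $u$ and $u'$. Its Bell states are named $0,1,2,3$, in an order that matters only in Appendix D. An *edge* is a two-element subset of $\{0,1,2,3\}$.

Let $|\Psi^-\rangle$ be the singlet. Up to phases, the Bell states are $Q_u|\Psi^-\rangle$ with $Q\in\{I,X,Y,Z\}$. For $P\in\{X,Y,Z\}$ we have $P_{u'}|\Psi^-\rangle=-P_u|\Psi^-\rangle$, and therefore

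$$\tfrac12(P_u\pm P_{u'})\,Q_u|\Psi^-\rangle=\tfrac12(PQ\mp QP)_u|\Psi^-\rangle. \tag{2}$$

So for each edge $e$, one of these six operators exchanges the two states in $e$ up to phases and annihilates the other two. Call it $E_e^u$. Its sign is $+$ exactly when $e$ avoids the singlet. Complementary edges have the same $P$ and opposite signs.

**Moves.** A *configuration* assigns a state to every site. The configurations form an orthonormal basis. A *solo move* $e_u$ is enabled when the state of $u$ lies in $e$, and it replaces that state by the other element of $e$. A *joint move* $e_u\times f_v$, with $u\ne v$, is enabled when both conditions hold, and it changes both sites. Every move is its own inverse.

The operators of these moves are $E_e^u$ and $E_e^uE_f^v$. Each performs its move up to a phase where the move is enabled, and annihilates all other configurations. Each is proportional to a signed sum of at most four commuting Pauli strings of weight at most two.

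**Rule systems.** A *rule system* on bits $x_1,\dots,x_s$ consists of rules and alarms. A *rule* allows a bit $x_j$ to be flipped when a given conjunction of literals on other bits holds. An *alarm* is a conjunction of literals, and a string that satisfies an alarm is *alarmed*. The rules define an undirected graph on $\{0,1\}^s$.

The bits, rules and alarms are distributed over cells $1,\dots,p$. The system is *local* if each cell has $O(1)$ of them and each rule or alarm mentions only bits within $O(1)$ cells of its own.

**Rule trees.** A *rule tree* has four kinds of nodes:

- the root $r$, with one child;
- *forks*, with two children;
- *tests*, with one child and a label $x_j=\beta$;
- leaves, labelled "flip $j$", "alarm" or "idle".

No bit is mentioned twice on a path from the root to a leaf. Each leaf that is not idle defines a rule or an alarm, whose conjunction consists of the tests above it.

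Every rule system has a *standard tree*. Below the root is a path of forks, each the second child of the previous one. The path ends in an idle leaf. It contains one fork for each rule or alarm, in order of cells. The first child of that fork begins a chain consisting of the required tests and the leaf. The path also contains one *inspector* for each cell, which is a fork whose first child is an idle leaf. No test lies above an inspector. Each fork and its chain are placed in the corresponding cell, the root in cell 1, and the final leaf in cell $p$.

**Core moves.** Given a rule tree, take a *head site* for each node and a *memory site* $j$ for each bit. Extend the line to $m\ge p$ cells and put one *switch site* in each cell.

To each head site $u$ and each child $v$ of $u$ assign a pair $(a_v,b_v)$ of states of $u$. It is $(2,3)$ if $u$ is the root or a test. For the first and second child of a fork it is $(1,2)$ and $(1,3)$, respectively. We say that $u$ *points to* $v$ when its state is $b_v$. The core moves are as follows.

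- **(C1)** For a parent $u$ and child $v$: the *call* $\{a_v,b_v\}_u\times\{0,1\}_v$.
- **(C2)** For a test $u$ labelled $x_j=\beta$: the move $\{1,2\}_u\times\{\beta,2\}_j$.
- **(C3)** For a leaf $u$: the solo moves $\{1,2\}_u$ and $\{2,3\}_u$. A leaf "flip $j$" also has the *flip move* $\{1,2\}_u\times\{0,1\}_j$. An alarm leaf has the *alarm move* $\{1,2\}_u\times\{0,1\}_w$, where $w$ is the switch of its cell.
- **(C4)** For a switch $w$: the solo move $\{1,2\}_w$, and $\{1,2\}_w\times\{0,1\}_v$ for each adjacent switch $v$.

**Proper configurations.** The head is *consistent* if the root is in state 2 or 3, and every other head site is nonzero exactly when its parent points to it. The nonzero head sites then form a path from the root. Its last site is the *tip*. A test is *passed* if its state is 2 or 3.

A configuration is *proper* if:

- all switches are 0 and the head is consistent;
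- the memory sites of passed tests are in state 2;
- all other memory sites are in state 0 or 1.

Its *value* $x\in\{0,1\}^s$ is read from the memory, with each state 2 replaced by the bit $\beta$ of the corresponding passed test. A configuration is *open* if some switch is nonzero.

**Repair moves.** For Theorem 1 we use the standard tree and add the following moves. The *neighbours* of a switch are the other sites of its cell and the adjacent switches.

- **(R1)** For a parent $u$ and child $v$: all $e_u\times f_v$ with $b_v\notin e$ and $0\notin f$.
- **(R2)** The move $\{0,1\}_r\times\{0,1\}_{w_1}$, where $w_1$ is the first switch.
- **(R3)** For a test $u$ of bit $j$: all $\{2,3\}_u\times f_j$ with $2\notin f$.
- **(R4)** For an inspector $u$ and a bit $j$ in its cell: $\{1,2\}_u\times\{2,3\}_j$.
- **(R5)** For a switch $w$: the solo move $\{2,3\}_w$, and $\{1,2\}_w\times f_v$ for every neighbour $v$ and every edge $f$.

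A move that is listed twice is counted once.

## B Proof of Theorem 1

We use five lemmas, which are proved in the subsections below.

**Lemma 1.** *From an instance of a fixed PSPACE-complete language one can compute in polynomial time a local rule system and a string $x^0$ with the following property. For a yes-instance, every string is connected to an alarmed string. For a no-instance, $x^0$ is not.*

**Lemma 2.** *The following hold for any rule tree.*

*(a) At a proper configuration, an alarm move can be enabled only if the value is alarmed. Every other enabled core move leads to a proper configuration. A flip move changes the value by one rule, and the remaining moves preserve it.*

*(b) Proper configurations with equal or adjacent values are connected by core moves. From a proper configuration with an alarmed value, core moves can put the switches in any pattern in $\{1,2\}^m$.*

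**Lemma 3.** *For a standard tree, no repair move is enabled at a proper configuration. If every string is connected to an alarmed string, then the core and repair moves connect all configurations.*

**Lemma 4.** *For a standard tree, let $G_2$ be four times the sum of the operators of all core and repair moves. One can compute in polynomial time a combination $G_1$ of the operators $X_uX_{u'}$, $Y_uY_{u'}$ and $Z_uZ_{u'}$, with integer coefficients of magnitude $O(n^7)$, such that $\{G_1,G_2\}$ is universal whenever these moves connect all configurations.*

**Lemma 5.** *For a design given by rational Pauli expansions and a Bell input, $d_{\rm eff}$, $\dim\mathfrak g$ and the dimension of the commutant are computable in polynomial space.*

*Proof of Theorem 1.* Lemma 5 gives membership in PSPACE.

For hardness, take the standard tree of the system in Lemma 1. Let $n_0$ be the number of qubits outside the switches, so that $n=n_0+2m$. Choose $m$ polynomially large with $n_0\le n^\delta$. Each cell has $O(1)$ sites, and each move joins cells at distance $O(1)$. Listing the sites cell by cell therefore gives a constant range. Take the design of Lemma 4. As input take the proper configuration with value $x^0$ whose tip is the root.

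For a yes-instance, Lemmas 1, 3 and 4 show that the design is universal.

For a no-instance, consider the proper configurations whose value is connected to $x^0$. By Lemmas 1, 2(a) and 3, this set is closed under all moves. Its span is invariant under every move operator, and under every operator that is diagonal in the configuration basis, including $G_1$. All switches are 0 in this set, so $d_{\rm eff}\le2^{n_0}\le2^{n^\delta}$.

For the 4-tied version, take as separate generators the rescaled move operators and the operators $X_uX_{u'}$, $Y_uY_{u'}$ and $Z_uZ_{u'}$. Their span contains $G_1$ and $G_2$, and for a no-instance they preserve the same subspace.

Case (U) has no symmetry, while case (S) has a symmetry and is not universal. Since PSPACE is closed under complement, the last assertion follows. ∎

### B.1 Proof of Lemma 1

Let a one-tape machine $M$ decide the language in space $p\ge2$. A step of $M$ updates a word of length $p$, each new symbol depending on three adjacent old symbols. Extend this local update arbitrarily to all words. For a suitable integer constant $\kappa$, an accepting symbol appears in fewer than $2^{\kappa p}$ steps on a yes-instance. It never appears on a no-instance.

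**A restarting automaton.** We build a deterministic automaton whose head sweeps back and forth over $p$ cells. Its alphabet and control have constant size, and its transitions may depend on the position. A cell holds a symbol of $M$, a scratch symbol and a counter digit in base $2^\kappa$. The control is reset at the left end.

- Moving right, the head increments the counter modulo $2^{\kappa p}$ and copies each symbol of $M$ to the scratch track of the next cell.
- Moving left, it performs one step of $M$, carrying the old right neighbour in its control. If the counter has just overflowed, it writes the initial word of $M$ instead.
- It halts whenever it reads an accepting symbol on the track of $M$.

From any configuration, the automaton either halts or eventually completes a round with an overflow. After that round it simulates $M$ from the initial word for $2^{\kappa p}-1$ steps. So on a yes-instance it halts from every configuration. On a no-instance it never halts from the initial configuration.

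Each configuration has at most one successor. Hence eventual halting is constant on each component of the undirected transition graph.

**Encoding by rules.** Mark each cell as left of the head, carrying the head and its control, or right of the head. Encode the marked symbols by $O(1)$ bits. A transition $\mu$ replaces contents $\alpha_\mu$ of two specified adjacent cells by $\alpha'_\mu$, and both contain the head. Add a flag bit for each $\mu$, which is said to *cover* these two cells. There are two kinds of rules.

1. The flag of $\mu$ may be flipped if its cells hold $\alpha_\mu$ or $\alpha'_\mu$, and no other flag covering either cell is set.
2. A bit encoding either of these two cells may be flipped if the flag of $\mu$ is set.

Call a string *legal* if no cell is covered by two set flags, and overwriting the cells of each set flag $\mu$ by $\alpha_\mu$ gives a configuration of the automaton. The string *represents* that configuration. The marks allow legality to be checked in windows of constant width. Let the alarms be the window assignments that violate legality or represent a halting head. This system is local.

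A legal string has at most one set flag, since there is one head. While that flag is set, no other flag can be flipped, because the other flag's cells either overlap the covered ones or contain no head. So the rules preserve legality. They either keep the represented configuration or replace it by its successor or a predecessor.

Conversely, each legal string is connected to the flag-free string of the configuration it represents. Each transition can be carried out by setting its flag, rewriting the two cells and clearing the flag. Illegal strings are already alarmed. The lemma follows, with $x^0$ the encoding of the initial configuration. ∎

### B.2 Proof of Lemma 2

(a) Consider the core moves at a proper configuration.

By consistency, an enabled call exchanges the state pairs $(a_v,0)$ and $(b_v,1)$. It lengthens or shortens the path by one site and does not change which tests are passed.

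If (C2) is enabled, then $u$ is the tip. If $u$ is in state 1, no passed test mentions $j$, so site $j$ is not in state 2 and must be in state $\beta$. If $u$ is in state 2, then site $j$ is in state 2. The move therefore exchanges $(1,\beta)$ and $(2,2)$, which preserves properness and the value.

If a move in (C3) is enabled, its leaf is the tip. All tests above it are passed, so the value satisfies its conjunction. A solo move changes only the state of the leaf, within $\{1,2,3\}$. A flip move also changes a bit that is not tested on this path, and thus applies the rule. No move in (C4) is enabled.

(b) Starting at a proper configuration, bring the tip to state 1 by (C2) or by solo moves, and then retract it by a call. Repeating this leads to the unique proper configuration with the same value whose tip is the root. From there, calls and (C2) take the tip to any leaf whose conjunction holds. A flip leaf then applies its rule. An alarm leaf sets a switch to 1. The moves (C4) spread this to all switches and produce any pattern in $\{1,2\}^m$. ∎

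### B.3 Proof of Lemma 3

At a proper configuration, (R1) and (R2) are disabled by consistency. The memory site of a passed test is in state 2, which disables (R3). If an inspector is in state 1 or 2, then no test is passed, which disables (R4). All switches are 0, which disables (R5).

For connectivity we proceed in three steps.

**All open configurations are connected.** Solo moves bring a nonzero switch to state 1. Using (R5), set every switch to 1 and then every other site to 0. After each move, restore the controlling switch to 1 by a solo move. Every open configuration thus reaches the same configuration.

In the remaining steps we may assume that all switches are 0.

**An inconsistent head leads to an open configuration.** If the root is in state 0 or 1, apply (R2). Otherwise, call a parent and child $(u,v)$ a *fault* if $v$ is nonzero and $u$ does not point to it. If a site points to a child in state 0, their call turns $(b_v,0)$ into $(a_v,1)$, which is a fault. So we may assume that there is a fault $(u,v)$.

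Neither state 1 nor the current state of $u$ equals $b_v$. Hence (R1) can bring $u$ to state 1 while keeping $v$ nonzero. If $u$ is the root, apply (R2). Otherwise let $q$ be the parent of $u$.

- If $q$ does not point to $u$, then $(q,u)$ is a fault.
- If it does, their call turns $(b_u,1)$ into $(a_u,0)$. Since $v$ is still nonzero, (R1) brings $u$ back to 1. Now $(q,u)$ is a fault.

The fault has moved up one level. By induction we reach the root and open a switch.

**A consistent head leads to an open or a proper configuration.** Retract the tip as in the proof of Lemma 2(b). This can be done unless the tip is a test in state 2 whose memory site is not in state 2. In that case (R3) changes the test to state 3 while its child stays at 0. The head is then inconsistent, and the previous step applies.

Suppose that the tip reaches the root. If all memory sites are in state 0 or 1, the configuration is proper. Otherwise some site $j$ is in state 2 or 3. Move the tip by calls to the inspector of its cell. Then (R4) changes the inspector from 1 to 2 while its first child stays at 0, and the head is again inconsistent.

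Finally, the hypothesis and Lemma 2(b) connect every proper configuration to an open one. ∎

### B.4 Proof of Lemma 4

Let $\mathfrak l$ be the complex span of $\mathfrak g$. It is closed under adjoints, and it suffices to prove $\mathfrak l=\mathfrak{sl}(2^n,\mathbb C)$. Write $e^u_{ab}=|a\rangle\langle b|$ on site $u$.

**Separating the moves.** Choose positive integers $h_{u,a}$ that satisfy no nontrivial linear relation with at most eight nonzero coefficients, all in $\{\pm1,\pm2\}$. They can be chosen greedily, since each choice excludes $O(n^7)$ values. Set

$$G_1=\sum_{u,a}h_{u,a}\,(4e^u_{aa}-I).$$

Each bracket equals $\pm X_uX_{u'}\pm Y_uY_{u'}\pm Z_uZ_{u'}$, so $G_1$ has the required form.

The operator $G_2$ is a combination, with nonzero coefficients, of the *directed moves* $e^u_{ab}$ and $e^u_{ab}e^v_{cd}$, obtained by orienting the edges of each move in all ways. These are eigenvectors of $\mathrm{ad}_{G_1}$, with eigenvalues

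$$4(h_{u,a}-h_{u,b})\quad\text{and}\quad4(h_{u,a}-h_{u,b}+h_{v,c}-h_{v,d}).$$

By the choice of $h$, these eigenvalues are distinct. Applying interpolating polynomials in $\mathrm{ad}_{G_1}$ to $G_2$ shows that every directed move lies in $\mathfrak l$.

**Full control on a subspace.** Let $\tau_x,\tau_y,\tau_z$ be the Pauli matrices on states 1 and 2 of the first switch $w_1$, extended by zero. Let $\mathfrak s$ be their complex span. Let $\mathcal M$ be the space of operators $A$ on the other sites such that $\mathfrak s\otimes A\subseteq\mathfrak l$.

The solo move $\{1,2\}_{w_1}$ gives $I\in\mathcal M$. Since $\mathfrak s$ is simple, $A\in\mathcal M$ as soon as $\tau\otimes A\in\mathfrak l$ for one nonzero $\tau\in\mathfrak s$. The identity

$$[\tau_x\otimes A,\tau_y\otimes B]=i\tau_z\otimes(AB+BA)$$

shows that $\mathcal M$ is closed under anticommutators. It is also closed under commutators with directed moves that do not involve $w_1$.

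Call a site $v\ne w_1$ *full* if all operators on it lie in $\mathcal M$. For this it suffices that $e^v_{ab}\in\mathcal M$ for all $a\ne b$, because their anticommutators $e^v_{aa}+e^v_{bb}$ span the diagonal operators. By (R5), the neighbours of $w_1$ are full.

Suppose that a switch $w\ne w_1$ is full, and let $v\ne w_1$ be a neighbour of $w$. Fix $a\ne b$. By (R5),

$$e^w_{12}e^v_{ab}=[e^w_{11},\,e^w_{12}e^v_{ab}]\in\mathcal M.$$

For $c\ne1$, take anticommutators successively with $e^w_{2c}$, $e^w_{c1}$ and $e^w_{cc}$. This replaces the factor $e^w_{12}$ by $e^w_{1c}$, then by $e^w_{11}+e^w_{cc}$, and then by $2e^w_{cc}$. The span of these factors contains the identity, so $e^v_{ab}\in\mathcal M$. Thus $v$ is full.

By induction along the chain, all sites other than $w_1$ are full. A product of operators on disjoint sets of sites is half their anticommutator, so $\mathcal M$ contains every operator. Moreover,

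$$[\tau_z\otimes A,\tau_z\otimes B]=\tau_z^2\otimes[A,B].$$

Hence $\mathfrak l\supseteq\mathfrak{sl}(\mathbb C^S)$, where $S$ is the set of configurations with $w_1$ in state 1 or 2.

**Enlarging the subspace.** Suppose that $\mathfrak l\supseteq\mathfrak{sl}(\mathbb C^S)$ for a set $S$ of at least three configurations, and that $S$ is not the set of all configurations. By connectivity, some directed move $D$ sends a configuration $x\in S$ to a configuration $z\notin S$. Choose distinct $y,y'\in S\setminus\{x\}$. Since $\langle y|D|y\rangle=0$,

$$\big[\,[D,|x\rangle\langle y|],\ |y\rangle\langle y'|\,\big]=|z\rangle\langle y'|.$$

This operator, its adjoint and $\mathfrak{sl}(\mathbb C^S)$ generate $\mathfrak{sl}(\mathbb C^{S\cup\{z\}})$. Induction completes the proof. ∎

### B.5 Proof of Lemma 5

The rank of an integer matrix, and its powers with exponent at most its order, are computable by logspace-uniform circuits of polynomial size and polylogarithmic depth (Mulmuley, 1987, and repeated squaring). They are therefore computable in polylogarithmic space (Borodin, 1977). The same holds for complex rational entries, after clearing denominators and separating real and imaginary parts. The matrices below have order $2^{O(n)}$ and efficiently computable entries, so polynomial space suffices.

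The commutant is the kernel of the linear map $A\mapsto([G_k,A])_k$.

Let $\mathcal T(\rho)=\rho+\sum_kG_k\rho G_k$. If $\rho$ is positive semidefinite with range $V$, then $\mathcal T(\rho)$ is positive semidefinite with range $V+\sum_kG_kV$. Therefore

$$d_{\rm eff}=\operatorname{rank}\mathcal T^{2^n}(|\psi_0\rangle\langle\psi_0|).$$

Finally, the complex span of $\mathfrak g$ is the smallest space that contains all $G_k$ and is invariant under the self-adjoint maps $\mathrm{ad}_{G_k}$. The same formula on operator space, with exponent $4^n$ and initial matrix $\sum_k|G_k\rangle\langle G_k|$, gives its dimension. ∎

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The unitary $C_k=e^{i\pi G_k/4}$ is a product of gates $e^{\pm i\pi P/4}$, so it is Clifford. The eigenvalues of $G_k$ are integers in $[-3,3]$, and $\lambda\mapsto e^{i\pi\lambda/4}$ is injective on these. Thus $G_k$ and $C_k$ have the same commutant.

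The $C_k$ generate a group $\Lambda$ of permutations of the signed Pauli strings, acting by conjugation. If the orbit of a string $P$ contains $-P$, then $P$ has coefficient zero in every invariant operator. If it does not, the sum over its orbit is a nonzero invariant Hermitian operator. So a symmetry exists exactly when there is a string $P\ne I$ whose orbit does not contain $-P$.

An element of $\Lambda$ is determined by the images of the $2n$ strings $X_i$ and $Z_i$. Hence $|\Lambda|\le2^{O(n^2)}$, and products and inverses are computable in polynomial time. Babai & Szemerédi (1984) proved that every element of a finite group $\Lambda$ is computed from any generating set by a straight-line program of length at most $(1+\log_2|\Lambda|)^2$. The condition therefore says that there exists $P\ne I$ such that no program of this polynomial length computes an element sending $P$ to $-P$. This is a $\Sigma_2^p$ condition. ∎

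*Proof of Proposition 2.* Given a 3-CNF formula with distinct variables in each clause, form a rule system in a single cell. It has no rules, and one alarm for the negation of each clause. Apply the construction in the proof of Theorem 1. Lemmas 2–4 do not require locality.

If the formula is unsatisfiable, every string is alarmed and the design is universal. If $x$ satisfies it, the proper configurations with value $x$ are closed under all moves. Each is determined by its tip and the state of the tip, so there are at most three per head site. For polynomially large $m$, their number is at most $n^\delta$. ∎

## D Proofs of Theorems 2 and 3

Both proofs use a Hamiltonian for which SP returns the core moves.

**Naming the Bell states.** For each switch, let states $0,1,2,3$ be $\Phi^+,\Psi^+,\Phi^-,\Psi^-$, where $\Phi^\pm\propto|00\rangle\pm|11\rangle$ and $\Psi^\pm\propto|01\rangle\pm|10\rangle$. For each memory site, let the singlet be state 3.

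For head sites, choose the name $\sigma_u$ of the singlet from the leaves upward. A leaf has $\sigma_u=0$. For each child $v$ of $u$ we require

$$\sigma_u\in\{a_v,b_v\}\iff\sigma_v\in\{0,1\}. \tag{3}$$

For the root or a test, one of the choices $\sigma_u\in\{0,3\}$ works. For a fork, the choices $0,1,2,3$ put the singlet in neither call edge, in both, in the first only, or in the second only. So (3) can always be met.

**The generators.** Let $\Gamma$ be the group generated by the swap $u\leftrightarrow u'$ in any single memory or switch site, and by the simultaneous swap in all head sites.

The moves (C2)–(C4) use only edges that avoid the singlet, and each involves at most one head site. By (2), their operators are proportional to $P_u+P_{u'}$ or $(P_u+P_{u'})(Q_v+Q_{v'})$. Each of these is the sum of a $\Gamma$-orbit of Pauli strings.

For a call $e_u\times f_v$, condition (3) gives $E_e^u$ and $E_f^v$ the same sign. Writing bars for complementary edges, we obtain

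$$P_uQ_v+P_{u'}Q_{v'}=2\,(E_e^uE_f^v+E_{\bar e}^uE_{\bar f}^v).$$

This is also an orbit sum. It performs the call or its *mirror* $\bar e_u\times\{2,3\}_v$, and the two are never enabled together. The mirror is disabled at proper configurations, because a nonzero child forces its parent to be in state $b_v\in e$.

Let $G_1,\dots,G_K$ now denote these distinct orbit sums together with $Z_uZ_{u'}$ for every site $u$. Define

$$H=H_0+\lambda\sum_{k=1}^Kk\,G_k,\qquad H_0=\frac1m\sum_{\text{switches }w}Z_wZ_{w'},\qquad\lambda=\frac{\epsilon}{8mK^2}, \tag{4}$$

where we may assume that $\epsilon$ is rational.

**Lemma 6.** *For any rule tree, the Hamiltonian (4) has the following properties.*

*(a) $\mathrm{Aut}(H)=\Gamma$ and $\mathcal A_{\rm SP}(H)=\{G_1,\dots,G_K\}$.*

*(b) $E_{\max}-E_0\ge1$. A state in which all switches are 0 has energy at least $E_{\max}-\epsilon$. A state with $H_0=-1$, such as one in which all switches are 1, has energy at most $E_0+\epsilon$.*

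*(c) From a proper configuration, one untied layer attains energy at most $E_0+\epsilon$.*

*(d) A gate $e^{-i\theta G_k}$ maps a configuration into the span of itself and at most one other configuration, obtained by a core or mirror move. Any enabled core move is performed exactly, up to a phase, by some gate.*

*Proof of Theorem 2.* Reduce the given language to that of Lemma 1. Use the standard tree and the input from the proof of Theorem 1, with $m$ chosen so that $n_0\le n^\delta\le n/3$. The range of $H$ is constant. Every Bell state is fixed up to sign by the swap of its qubits, so $\Gamma$ fixes the input up to sign. Lemma 6(a)–(c) gives the preliminary claims and assertion 1.

For a yes-instance, Lemma 2(b) connects the input to configurations with every switch pattern in $\{1,2\}^m$. By Lemma 6(d), the pruned ansatz reaches these, using one layer per move. So $d_{\rm eff}\ge2^m\ge2^{n/3}$. The pattern with all switches equal to 1 has energy at most $E_0+\epsilon$.

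For a no-instance, the proper configurations whose value is connected to $x^0$ are closed under core and mirror moves. Their span is invariant and has dimension at most $2^{n_0}\le2^{n^\delta}$. All switches are 0 there, and Lemma 6(b) gives assertion 3. ∎

*Proof of Theorem 3.* Consider the following rules on $s$ bits. Bit 1 may always be flipped. For $j<s$, bit $j+1$ may be flipped when $x_1=\dots=x_{j-1}=0$ and $x_j=1$. Their graph is the reflected Gray code, a path through all $2^s$ strings from $0^s$ to $0^{s-1}1$. Let $0^{s-1}1$ be the only alarmed string.

These rules have a tree of size $O(s)$. The child of the root is a fork whose children are the leaf "flip 1" and a fork $f_1$. For $1\le j\le s$, the fork $f_j$ has two branches:

- the test $x_j=1$, followed by the leaf "flip $j+1$", or by an alarm leaf if $j=s$;
- the test $x_j=0$, followed by $f_{j+1}$, or by an idle leaf if $j=s$.

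Place bit $j$, the fork $f_j$, its two tests and their leaves in cell $j$. Place the three initial nodes in cell 1, and take $m=s$. Then (4) has constant range and $n=O(s)$. As input take the proper configuration with value $0^s$ whose tip is the root.

Lemmas 2(b) and 6 give both upper bounds on the energy. By Lemma 2(a), changing any switch requires at least $2^s-1$ flip moves followed by an alarm move. By Lemma 6(d), a circuit of fewer than $2^s$ gates therefore leaves all switches at 0, whatever its angles. Its energy is at least $E_{\max}-\epsilon$. Choose $c$ with $cn\le s$. ∎

### D.1 Proof of Lemma 6

(a) The group $\Gamma$ preserves $H$. Distinct $G_k$ are sums over distinct orbits, so they have no string in common. Since $\lambda K<1/m$, their strings also have different coefficients in $H$. Every automorphism therefore preserves each $G_k$. Preserving $Z_uZ_{u'}$ forces it to preserve every site. Preserving a call generator forces it to swap the qubits in both of that generator's sites or in neither. The head is connected, so the automorphism lies in $\Gamma$. No qubit is idle, so SP returns exactly the $G_k$.

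(b) The extreme eigenvalues of $H_0$ are $\pm1$, and $\|H-H_0\|\le4\lambda K^2\le\epsilon/2$. The operator $Z_wZ_{w'}$ equals $1$ on state 0 and $-1$ on state 1. All three claims follow.

(c) The solo move $\{1,2\}_w$ has operator $\frac12(Y_w+Y_{w'})$, so $Y_w$ is a term of $H$. Give it the angle $\pi/2$ for every switch $w$, and set all other angles to zero. Since $Y_w$ anticommutes with $Z_wZ_{w'}$, the output has $H_0=-1$.

(d) Let $z$ be a configuration. If $G_k$ is diagonal, or none of its moves is enabled at $z$, then $|z\rangle$ is an eigenvector of $G_k$. Otherwise exactly one of its moves is enabled, and that move leads to a configuration $z'$. The span of $|z\rangle$ and $|z'\rangle$ is invariant under $G_k$, which acts there as a nonzero Hermitian matrix with zero diagonal. For a suitable $\theta$, the gate therefore sends $|z\rangle$ to $|z'\rangle$ up to a phase. ∎
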